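# Window Lengths for $\ell_1$-Regularized EEG Source Localization: Infinite Memory and a Sharp $1/w$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time EEG source localization with graph total variation and temporal smoothing is carried out on short windows of the recording. We determine how long a window must be to reproduce the reconstruction from the whole recording. For almost every underdetermined lead field, the answer depends on the amplitude of the data. Below a threshold, which we identify up to constants, windows of half-width $w$ converge exponentially. Above it, no method with finite look-ahead converges uniformly: the last four samples can shift the entire earlier reconstruction by a fixed vector. The fitted voltages and the time increments of the sources still converge, at the optimal rate $1/w$. Gaussian noise of level $\sigma$ restores convergence of the sources, but the look-ahead required in the worst case is $\exp(\Theta(\sigma^{-2}))$. We also prove a Lipschitz stability estimate that is independent of the recording length and of both regularization parameters.

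## 1 Introduction

An electroencephalogram (EEG) samples the voltages $b_t\in\mathbb R^p$ at $p$ scalp electrodes. These arise from current densities $x_t\in\mathbb R^n$ on a cortical mesh through a *lead field matrix* $L\in\mathbb R^{p\times n}$, where $p\ll n$. To recover the sources, Solomon, Renaut and Chung [1] minimize the *generalized elastic net* objective

$$f_B(X)=\sum_t\Big(\tfrac12\|Lx_t-b_t\|^2+\mu\|Dx_t\|_1\Big)+\tfrac{\lambda^2}{2}\sum_t\|x_{t+1}-x_t\|^2. \tag{1}$$

Here $\lambda,\mu>0$, and $D\in\mathbb R^{m\times n}$ takes weighted differences along the $m$ mesh edges. The last term couples all time points, so (1) can be minimized only after the recording ends. For real-time use, [1] proposes the algorithm $\mathtt{VPAL_W}$, which treats (1) on successive short windows. This raises a question that is not addressed there: *how long must a window be for its reconstruction to agree with the full one?*

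*Approaches and Challenges.* Existing theory suggests that the influence of distant samples decays exponentially. Hamam and Romberg [2] prove this for smooth, strongly convex streaming problems. Shin, Anitescu and Zavala [3] prove it for graph-structured programs under uniform second-order and constraint regularity conditions. Exponentially small regret is known for strongly convex stage costs, including nonsmooth ones [4, 5]. Under weaker hypotheses there are bounds on the total cost [6], and on time-averaged errors as noise and regularization vanish [7]. Those bounds do not compare windowed and full minimizers at a given time.

Objective (1) is not strongly convex when $p<n$. Its quadratic part is unchanged when one vector of $\ker L$ is added to every $x_t$, so the full column rank hypothesis in [1, Section 3.2] also fails. The *static* generalized lasso is nevertheless uniquely solvable for generic $L$ [8, 9], and its continuity and Lipschitz properties are well studied [10, 11, 12]. One might expect this to make windows work. We show that it does so only for small data.

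*Contributions.* Let $M$ bound the size of the samples, and let $w$ be the window half-width. We prove four results.

1. The solution set of (1) is Lipschitz in the data, in the maximum norm over time, with a constant independent of the recording length, $\lambda$ and $\mu$.
2. Fitted voltages and source increments have window error $O(M/w)$. For generic $L$ and large $M$, no method with look-ahead $w$ has a better rate.
3. For generic $L$, the sources undergo a transition when $M$ is of order $\mu(1+\lambda^{-2})$. Below it, the window error decays exponentially. Above it, the worst-case error of every method is of order $M$, for every $w$.
4. Under Gaussian noise of level $\sigma$, a look-ahead of $\exp(\Theta(\sigma^{-2}))$ is sufficient and, above the transition, necessary.

The first two upper bounds use a convex function from the theory of the Skorokhod problem and polyhedral hysteresis [13, 14, 15]. The new step is to derive from it a maximum principle and a vector-valued analogue of Kato's inequality [16] for (1).

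*Structure.* Section 2 fixes notation and defines the window errors. Section 3 contains the theorems, and Section 4 gives explicit examples. Sections 5 and 6 cover consequences, limitations and open questions.

The stability and $1/w$ upper bounds are not specific to EEG. They hold for any $L$ and $D$ whose kernels intersect trivially.

## 2 Background and Problem Setup

A *record* is a sequence $B=(b_t)_{t\in I}$ on a finite interval $I$ of integers. Its *amplitude* is $\|B\|_\infty=\max_t\|b_t\|$, where $\|\cdot\|$ is the Euclidean norm. The set of minimizers of $f_B$ is $\mathcal S(B)$. We write $l_i$ and $d_e$ for the rows of $L$ and $D$, and $R(x)=\|Dx\|_1$. The orthogonal projectors onto the row space and the kernel of $L$ are $P$ and $Q$. We set

$$\gamma=\mu/\lambda^2,\qquad M_0=\mu+\gamma,\qquad \Delta u_t=\sum_{k\in I,\ |k-t|=1}(u_k-u_t).$$

Then $X\in\mathcal S(B)$ if and only if

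$$\lambda^2\Delta x_t=L^\top(Lx_t-b_t)+\mu\zeta_t,\qquad \zeta_t\in\partial R(x_t),\qquad t\in I. \tag{2}$$

Two elementary facts are used throughout. Since the subdifferential of the absolute value is monotone, any $\zeta\in\partial R(x)$ and $\zeta'\in\partial R(x')$ satisfy

$$\zeta-\zeta'=\sum_e\phi_ed_e\quad\text{with}\quad\phi_e\langle d_e,x-x'\rangle\ge0\ \text{ for each }e. \tag{3}$$

For a convex function $\Psi$, the subgradient inequality gives

$$\Delta\Psi(u_t)\ge\langle z,\Delta u_t\rangle\qquad\text{for all }z\in\partial\Psi(u_t). \tag{4}$$

We place the time of interest at $0$ and consider a window $W=[-w,w]\subset I$ with $w\ge1$. Take any $X\in\mathcal S(B)$ and $\hat X\in\mathcal S(B|_W)$, and put $\delta_t=x_t-\hat x_t$. We study the *source error* $\|\delta_0\|$, the *voltage error* $\|L\delta_0\|$, and the *increment error* $\|\delta_1-\delta_0\|$. For $|t|<w$,

$$\lambda^2\Delta\delta_t=L^\top L\delta_t+\mu(\zeta_t-\hat\zeta_t). \tag{5}$$

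By (3) and (4), it follows that

$$\lambda^2\Delta\|\delta_t\|\ge\|L\delta_t\|^2/\|\delta_t\|, \tag{6}$$

where $0/0$ is read as $0$. In particular $\|\delta_t\|$ is convex in $t$, a classical feature of monotone second-order difference equations [17].

A *method with look-ahead $w$* is any rule that computes its estimates for time $0$ from $(b_t)_{t\le w}$. This includes $\mathtt{VPAL_W}$ on windows of $w+1$ samples, with any warm start or stopping rule. Two records on the same $I\supset W$ are *$w$-indistinguishable* if they agree for all $t\le w$. A method with look-ahead $w$ gives the same output on both. On one of them, its error is therefore at least half the distance between the two targets.

## 3 Window Length Analysis

We first prove the bounds that hold at every amplitude. We then treat small amplitudes, large amplitudes and noise.

*Assumptions and Settings.* The first assumption is in force throughout. The second is used only where stated.

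**Assumption 1.** The mesh is connected, its edge weights are positive, $1\le p<n$, and $L\mathbf 1\ne0$ for the all-ones vector $\mathbf 1$.

**Assumption 2.** The lead field is in general position in the following sense.

- (i) $Ld_e\ne0$ for every edge $e$.
- (ii) $\langle\mathbf 1,Q\zeta\rangle\ne0$ for every nonzero $\zeta\in D^\top\{-1,1\}^m$.
- (iii) $R$ has exactly one minimizer on each affine space $x+\ker L$.

For each such mesh, both assumptions hold for almost every $L$; see Appendix A. Assumption 1 makes $f_B$ coercive and gives $\mathcal S(0)=\{0\}$. Let $r_0>0$ be the minimum of $R$ over unit vectors orthogonal to $\mathbf 1$.

**Lemma 1.** *Every $\zeta\perp\mathbf 1$ with $\|\zeta\|\le r_0$ is a subgradient of $R$ at each point of $\mathbb R\mathbf 1$. If (2) holds and $\|\zeta_t\|<r_0$ for some $t$, then $x_t\in\mathbb R\mathbf 1$ and $X$ is the only minimizer.*

*Proof.* The first claim follows from $\langle\zeta,x\rangle\le R(x)$ for all $x$. For the second, $R(x_t)=\langle\zeta_t,x_t\rangle$ and $\zeta_t\perp\mathbf 1$, which forces $x_t\in\mathbb R\mathbf 1$. By strict convexity of the squared terms, all minimizers have the same voltages and increments. They therefore share $\zeta_t$ and differ by a constant vector in $\ker L$. That vector also lies in $\mathbb R\mathbf 1$, so it is zero. $\square$

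### 3.1 Stability and the $1/w$ Law

Let $\mathcal G$ be the set of nonzero rows of $L$ and $D$, which spans $\mathbb R^n$, and let $G=\max_{g\in\mathcal G}\|g\|$. The construction in the next lemma comes from the study of polyhedral play operators [14] and is closely related to the convex body of Dupuis and Ishii [13]. We include its short proof.

**Lemma 2.** *There are a constant $\Lambda$ and a convex function $\Phi$, depending only on $L$ and $D$, with $\Phi(y)\ge\|y\|^2$ and $\min\Phi=\Phi(0)=\Lambda^2$. At each $y$, $\Phi$ has a subgradient $2\nu$ such that $\langle\nu,y\rangle=\|\nu\|^2$ and, for every $g\in\mathcal G$,*

- (a) *if $|\langle g,y\rangle|\le1$, then $\langle g,\nu\rangle=0$, so $y$ minimizes $\Phi$ on the line $y+\mathbb Rg$;*
- (b) $\langle g,\nu\rangle\langle g,y\rangle\ge0$.

*Proof.* Let $V$ range over the finitely many subspaces spanned by subsets of $\mathcal G$, including $\{0\}$, and let $P_V$ be the orthogonal projector onto $V$. Choose $\kappa>0$ such that

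$$\|P_{V+\mathbb Rg}\,y\|^2\le\kappa\big(\|P_Vy\|^2+\langle g,y\rangle^2\big)$$

for all $V$, $g$ and $y$. This is possible because both sides are positive semidefinite forms with the same kernel. Put $\kappa_j=(\kappa+2)^j-1$, $\Lambda^2=\kappa_n$, and

$$\Phi(y)=\max_V\big(\|y-P_Vy\|^2+\kappa_{\dim V}\big).$$

Clearly $\Phi(0)=\Lambda^2$. The choices $V=\{0\}$ and $V=\mathbb R^n$ give the two lower bounds on $\Phi$.

Let $V$, of dimension $j$, attain the maximum at $y$, and set $\nu=y-P_Vy$. Then $2\nu\in\partial\Phi(y)$ and $\langle\nu,y\rangle=\|\nu\|^2$. Comparison with $\{0\}$ gives $\|P_Vy\|^2\le\kappa_j$. If $|\langle g,y\rangle|\le1$ and $g\notin V$, then

$$\|P_{V+\mathbb Rg}\,y\|^2\le\kappa(\kappa_j+1)<\kappa_{j+1}-\kappa_j.$$

Thus $V+\mathbb Rg$ would give a larger value than $V$. Hence $g\in V$, which proves (a).

For (b), apply (a) at $y_0=y-\langle g,y\rangle g/\|g\|^2$ to get

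$$0\ge\Phi(y_0)-\Phi(y)\ge-2\langle g,\nu\rangle\langle g,y\rangle/\|g\|^2.\qquad\square$$

**Theorem 1.** *Let $B$ and $B'$ be records on the same interval. For each $X\in\mathcal S(B)$ there is $X'\in\mathcal S(B')$ with*

$$\|X-X'\|_\infty\le\Lambda\|B-B'\|_\infty .$$

*In particular, every minimizer satisfies $\|X\|_\infty\le\Lambda\|B\|_\infty$.*

*Proof.* Assume $B\ne B'$. For $\varepsilon>0$, let $X^\varepsilon$ minimize $f_{B'}(Y)+\frac\varepsilon2\sum_t\|y_t-x_t\|^2$, and put $u=(X^\varepsilon-X)/\|B-B'\|_\infty$. Subtracting the optimality conditions gives

$$\lambda^2\Delta u_t=\sum_i\big(\langle l_i,u_t\rangle-\psi_{i,t}\big)l_i+\sum_e\phi_{e,t}d_e+\varepsilon u_t,$$

with $|\psi_{i,t}|\le1$ and $\phi_{e,t}\langle d_e,u_t\rangle\ge0$.

Choose $t$ maximizing $\Phi(u_t)$, and take $\nu$ from Lemma 2 at $u_t$. A row $g$ with $|\langle g,u_t\rangle|\le1$ is orthogonal to $\nu$. For any other row, both its coefficient and $\langle g,\nu\rangle$ are zero or have the sign of $\langle g,u_t\rangle$. So (4) yields

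$$0\ge\tfrac{\lambda^2}{2}\Delta\Phi(u_t)\ge\lambda^2\langle\nu,\Delta u_t\rangle\ge\varepsilon\|\nu\|^2.$$

Hence $\nu=0$, so $u_t$ minimizes $\Phi$. It follows that $\|u_k\|^2\le\Phi(u_k)\le\Lambda^2$ for every $k$. Any limit point of $X^\varepsilon$ as $\varepsilon\to0$ is the required $X'$. The last claim is the case $B'=0$. $\square$

Applying (4) to the squared norm in (5) controls only $\|L\delta_t\|^2$, which leads to the rate $w^{-1/2}$. To control $\|L\delta_t\|$ itself, we use the support function

$$N(u)=\max_{z\in\Omega}\langle z,u\rangle,\qquad\Omega=\operatorname{argmin}\Phi .$$

The set $\Omega$ is compact and convex, and $0\le N(u)\le\Lambda\|u\|$.

**Lemma 3.** *For $|t|<w$,*

$$\Delta N(\delta_t)\ge\max\big\{\lambda^{-2}\|L\delta_t\|_1,\ G^{-1}\|\Delta\delta_t\|\big\}.$$

*Proof.* Write $u=\delta_t$ and $F=\partial N(u)=\{z\in\Omega:\langle z,u\rangle=N(u)\}$. By Lemma 2(a), a point of $\Omega$ stays in $\Omega$ when it is moved along $g\in\mathcal G$ to any point with $|\langle g,\cdot\rangle|\le1$.

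Let $z\in F$. If $\langle g,u\rangle>0$, then $\langle g,z\rangle\ge1$, since otherwise such a move would increase $\langle z,u\rangle$. Likewise, $\langle g,u\rangle<0$ implies $\langle g,z\rangle\le-1$. If $\langle g,u\rangle=0$, these moves preserve $F$.

Write $\zeta_t-\hat\zeta_t=\sum_e\phi_ed_e$ as in (3). Let $E_0=\{e:\langle d_e,u\rangle=0\}$ and $y=\sum_{e\in E_0}\phi_ed_e$. Put $z_0=y/(G\|y\|)$, or $z_0=0$ if $y=0$, and let $z$ be the point of $F$ nearest to $z_0$.

For $e\in E_0$ we have $|\langle d_e,z_0\rangle|\le1$. So the orthogonal projection of $z$ onto the hyperplane $z_0+d_e^\perp$ lies in $F$. Unless it equals $z$, it is closer to $z_0$ than $z$ is. Hence $\langle d_e,z\rangle=\langle d_e,z_0\rangle$ for all $e\in E_0$, and $\langle z,y\rangle=\|y\|/G$. Pairing (5) with $z$ and using (4) gives

$$\lambda^2\Delta N(\delta_t)\ge\|Lu\|_1+\mu\sum_{e\notin E_0}|\phi_e|+\mu\|y\|/G .$$

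By (5) and the triangle inequality, the right side is at least $\lambda^2\|\Delta\delta_t\|/G$. $\square$

**Theorem 2.** *If $\|B\|_\infty\le M$, then*

$$\sum_{|t|<w}\Big(1-\frac{|t|}{w}\Big)\|L\delta_t\|_1\le\frac{4\lambda^2\Lambda^2M}{w},\qquad\|\delta_1-\delta_0\|\le\frac{4\Lambda(1+G\Lambda)M}{w}.$$

*In particular, the voltage error is at most $4\lambda^2\Lambda^2M/w$.*

*Proof.* Theorem 1 gives $\|\delta_t\|\le2\Lambda M$. Summation by parts then yields

$$\sum_{|t|<w}(w-|t|)\Delta N(\delta_t)=N(\delta_w)+N(\delta_{-w})-2N(\delta_0)\le4\Lambda^2M.$$

The first bound follows from Lemma 3. The second follows from Lemma 3 and the identity

$$w(\delta_1-\delta_0)=\delta_w-\delta_0-\sum_{t=1}^{w-1}(w-t)\Delta\delta_t.\qquad\square$$

### 3.2 Exponential Convergence at Small Amplitudes

Theorem 2 does not control a slowly varying error in $\ker L$. The next lemma excludes such an error when the subgradients have small kernel components.

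**Lemma 4.** *Under Assumption 2(iii) there are $r_1,\beta>0$, depending only on $L$ and $D$, with the following property. If $\zeta\in\partial R(x)$ and $\zeta'\in\partial R(x')$ satisfy $\|Q\zeta\|,\|Q\zeta'\|<r_1$, then $\|L(x-x')\|\ge\beta\|x-x'\|$.*

*Proof.* The sets $Q\,\partial R(x)$ are compact and finite in number. Choose $r_1$ smaller than the distance from $0$ to each of them that does not contain $0$. Then $x$ and $x'$ lie in $\mathcal M=\{x:0\in Q\,\partial R(x)\}$, the set of points $x$ that minimize $R$ on $x+\ker L$.

The set $\partial R(x)$ depends only on the signs of $Dx$, and it can only grow when entries become zero. So $\mathcal M$ is a finite union of closed polyhedral cones. By assumption, $L$ maps $\mathcal M$ bijectively onto the range of $L$. A linear map that is injective on a convex cone is injective on its span. The inverse of $L|_{\mathcal M}$ is therefore linear on each of finitely many closed convex cones covering the range of $L$, so it is Lipschitz. $\square$

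**Theorem 3.** *Under Assumption 2(iii) there are $c,\beta>0$, depending only on $L$ and $D$, such that $\|B\|_\infty\le M\le cM_0$ implies*

$$\|\delta_0\|\le4\Lambda M(1+\beta/\lambda)^{-w}. \tag{7}$$

*Proof.* We first show that $\|L\delta_t\|\ge\beta\|\delta_t\|$ on $W$ when $c$ is small.

Suppose $\lambda\le1$, so that $M\le2c\gamma$. By (2) and Theorem 1, $\|Q\zeta_t\|=\|Q\Delta x_t\|/\gamma\le8c\Lambda$. The same holds for $\hat\zeta_t$, so Lemma 4 applies.

Suppose $\lambda>1$, so that $M\le2c\mu$. Minimize $f_B$ over sequences $x_t=\omega_t\mathbf 1$. The optimality condition is

$$n\lambda^2\Delta\omega_t=\|L\mathbf 1\|^2\omega_t-\langle L\mathbf 1,b_t\rangle.$$

Evaluating it where $|\omega_t|$ is largest shows that $\|Lx_t\|\le M$ for all $t$. The vector $\mu\zeta_t$ defined by the equation in (2) is the projection of $L^\top(b_t-Lx_t)$ onto $\mathbf 1^\perp$. Hence $\|\zeta_t\|\le4c\|L\|<r_0$. By Lemma 1, this sequence is the unique minimizer of $f_B$. The same holds on $W$. So $\delta_t\in\mathbb R\mathbf 1$, and any $\beta\le\|L\mathbf 1\|/\sqrt n$ works.

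In both cases, (6) gives $\Delta\|\delta_t\|\ge(\beta/\lambda)^2\|\delta_t\|$. With $\rho=1+\beta/\lambda$, the sequence $2\Lambda M\rho^{-w}(\rho^t+\rho^{-t})$ satisfies the reverse inequality and dominates $\|\delta_t\|$ at $t=\pm w$. The discrete maximum principle gives (7). $\square$

### 3.3 Infinite Memory at Large Amplitudes

We now construct exact minimizers whose edge differences change sign between samples. A constant shift in $\ker L$ then raises the total variation at some times and lowers it equally at others. A single distant sample decides which shift is selected.

Form words from the following three blocks. Each block starts at a *level* $\ell$ and contributes entries to two scalar sequences $s$ and $\theta$. The next block starts at the final level of the previous one.

| Block | Entries of $s$ | Entries of $\theta$ | Final level |
|---|---|---|---|
| $\downarrow$ | $1,\,-1$ | $\ell,\ \ell-1$ | $\ell-1$ |
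| $\uparrow$ | $-1,\,1$ | $\ell,\ \ell+1$ | $\ell+1$ |
| $\circ$ | $0$ | $\ell$ | $\ell$ |

Since $\theta$ does not change across junctions, $\Delta\theta_t=-s_t$ at every time, including the endpoints.

Let $a$ lie in the row space of $L$, let $\zeta\in\partial R(a)$, and put $v=-Q\zeta$. For a word, an initial level and an integer $h\ge1$, define

$$x_t=\gamma(hs_ta+\theta_tv),\qquad b_t=\gamma hs_tLa+\mu(L^\top)^\dagger\big(s_t\zeta-h(\Delta s_t)a\big). \tag{8}$$

The data depend on the word but not on the initial level.

**Lemma 5.** *The pair (8) satisfies the equation in (2) with $\zeta_t=s_t\zeta$. Also $\|B\|_\infty\le C_1hM_0$, where $C_1$ depends only on $L$, $a$ and $\zeta$.*

*Suppose further that the word contains $\circ$, that every $\circ$ occurs at level $0$, and that $\zeta\in\partial R(a+s_t\theta_tv/h)$ for all $t$. Then $\mathcal S(B)=\{X\}$.*

*Proof.* Since $Lv=0$ and $L^\top(L^\top)^\dagger=P$,

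$$L^\top(Lx_t-b_t)+\mu s_t\zeta=\mu\big(h(\Delta s_t)a-s_tv\big)=\lambda^2\Delta x_t.$$

The amplitude bound follows from $|\Delta s_t|\le4$. If $s_t\ne0$, then $x_t=\gamma hs_t(a+s_t\theta_tv/h)$. As $R$ is even and positively homogeneous, $s_t\zeta\in\partial R(x_t)$. If $s_t=0$, then $x_t=0$ and $\zeta_t=0$. So (2) holds, and Lemma 1 gives uniqueness. $\square$

We compare the two words

$$(\downarrow\uparrow)^j\,\circ^{2h+1}\ \text{ from level }0,\qquad(\downarrow\uparrow)^j\downarrow^h\circ\ \text{ from level }h. \tag{9}$$

Both have $4j+2h+1$ samples and satisfy $|\theta_t|\le h$. Their data agree on the first $4j-1$ samples. Their sources differ by $\gamma hv$ on the first $4j$ samples.

The next theorem needs no general position. It shows that memory is infinite unless the minimum-norm solution of $Lx=b$ always has the least total variation as well.

**Theorem 4.**

- (a) *If $R(Px)\le R(x)$ for all $x$, then every record has a minimizer with values in the row space of $L$. These minimizers satisfy (7) at every amplitude, for some $\beta>0$ depending only on $L$.*
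- (b) *Otherwise there are $v\in\ker L\setminus\{0\}$ and $C$, depending only on $L$ and $D$, with the following property. There are arbitrarily long pairs of records of amplitude at most $CM_0$ that differ only in their last four samples, and whose unique minimizers differ by $\gamma v$ at every earlier time.*

*Proof.* (a) Replacing each $x_t$ by $Px_t$ does not increase $f_B$. On the row space we have $\|L\delta\|\ge\beta\|\delta\|$, so the last step in the proof of Theorem 3 applies.

(b) Some $a$ in the row space does not minimize $R$ on $a+\ker L$, so $0\notin Q\,\partial R(a)$. Let $\zeta$ minimize $\|Q\zeta\|$ over $\partial R(a)$. Then $v=-Q\zeta\ne0$, and $\zeta$ maximizes $\langle\cdot,v\rangle$ over $\partial R(a)$.

Since $R$ is polyhedral, $R(a+\tau v)=R(a)+\tau\langle\zeta,v\rangle$ for small $\tau\ge0$. Hence $\zeta\in\partial R(a+\tau v)$ for such $\tau$. After multiplying $a$ by a large constant, this holds for $0\le\tau\le1$. With $h=1$, both words in (9) have $s_t\theta_t\in\{0,1\}$, and Lemma 5 applies. $\square$

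Under general position we obtain lower bounds that match Theorems 1 and 2 in both $M$ and $w$.

**Theorem 5.** *Under Assumption 2 there are $C=C(L,D)$ and $c=c(L,D,\lambda)>0$ such that the following hold for every $M\ge CM_0$.*

- (a) *For every $w$, there are $w$-indistinguishable records of amplitude at most $M$ whose unique minimizers satisfy $\|x_0-x_0'\|\ge cM$.*
- (b) *For every sufficiently large $w$, there are $w$-indistinguishable records of amplitude at most $M$ whose unique minimizers satisfy*

$$\|L(x_0-x_0')\|\ge cM/w,\qquad\|(x_1-x_0)-(x_1'-x_0')\|\ge cM/w.$$

*Proof.* By Assumption 2(i), there is an $a$ in the row space for which $Da$ has no zero entry. Put $\zeta=D^\top\operatorname{sign}(Da)$ and $v=-Q\zeta$. Since $\langle\zeta,a\rangle=R(a)>0$, Assumption 2(ii) gives $\langle\mathbf 1,v\rangle\ne0$. Scale $a$ so that $\partial R=\{\zeta\}$ on a neighborhood of the segment $a+[-1,1]v$.

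Take $C=2C_1$ and $h=\lfloor M/(2C_1M_0)\rfloor$. The records (8) then have amplitude at most $M/2$, and

$$\gamma h\ge\frac{M}{4C_1(1+\lambda^2)}.$$

For (a), apply Lemma 5 to the words (9) with $j=w$, starting at time $-w$.

For (b), fix $M$ and let $w\to\infty$. Put $T=4w+2h+1$ and $I=[-w,T]$. Start both of the words

$$\circ^{w+1}(\downarrow\uparrow)^w\circ^{2h+1},\qquad\circ^{w+1}(\downarrow\uparrow)^w\downarrow^h\circ$$

from level $0$. The first gives a record $B$ with unique minimizer $X$. The second gives a pair $(Y,B^*)$ with $y_T=-\gamma hv$. We correct this pair so that it satisfies (2).

*The correction.* Let $\eta$ minimize

$$\sum_t\|L\eta_t\|^2+\lambda^2\sum_t\|\eta_{t+1}-\eta_t\|^2$$

subject to $\eta_T=\gamma hv$ and $\eta_t\in\mathbb R\mathbf 1$ for $t\le0$. The residual $\rho_t=\lambda^2\Delta\eta_t-L^\top L\eta_t$ vanishes for $0<t<T$ and is orthogonal to $\mathbf 1$ for $t\le0$.

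The competitor $\gamma hv\max(t,0)/T$ shows that the minimum is $O(1/T)$. Hence $P\eta_t$ and $\rho_t$ tend to zero uniformly in $t$. Writing $\eta_0=\omega\mathbf 1$, we also have $\omega\to0$. The sequence $Q\eta_t$ is affine on $[0,T]$, so $\eta_t=\gamma hv\,t/T+o(1)$ uniformly there.

Set $X'=Y+\eta$. Let $B'$ equal $B^*$, except that

$$b_T'=b_T^*-\langle\rho_T,\mathbf 1\rangle\,L\mathbf 1/\|L\mathbf 1\|^2.$$

For large $w$, the record $B'$ has amplitude at most $M$ and is $w$-indistinguishable from $B$. Define $\zeta_t'$ by the equation in (2). For $0<t<T$ we have $s_t\ne0$, $\zeta_t'=s_t\zeta$, and

$$x_t'=\gamma hs_t\big(a+\tau_tv+o(1)\big),\qquad\tau_t=s_t(\theta_t/h+t/T).$$

Here $|\tau_t|\le1$, because $-h\le\theta_t\le0$. So $\zeta_t'\in\partial R(x_t')$ for large $w$. At all other times, $x_t'\in\mathbb R\mathbf 1$, $\zeta_t'\perp\mathbf 1$ and $\zeta_t'=o(1)$. Lemma 1 now gives $\mathcal S(B')=\{X'\}$.

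*The errors.* We have $x_t'-x_t=\eta_t$ for $t\le4w$. The increment bound follows from

$$Q(\eta_1-\eta_0)=(\gamma hv-Q\eta_0)/T.$$

For the voltage bound, (4) gives $\Delta\|\eta_t\|\ge0$ for $-w\le t<0$, including the left endpoint. Hence $\|\eta_{-1}\|\le\|\eta_0\|$. Similarly, $\|P\eta_t\|$ is convex on $[0,T]$ and vanishes at $T$, so $\|P\eta_1\|\le\|P\eta_0\|$. Together with the last display, this gives $\|\eta_1-\gamma hv/T\|\le\|\eta_0\|$. Substituting these bounds into $\langle\mathbf 1,\rho_0\rangle=0$ yields

$$\lambda^2\gamma h\,|\langle\mathbf 1,v\rangle|/T\le\big(\|L\mathbf 1\|^2+4n\lambda^2\big)|\omega|.$$

Since $\|L\eta_0\|=|\omega|\,\|L\mathbf 1\|$ and $T\le5w$ for large $w$, the proof is complete. $\square$

### 3.4 The Effect of Measurement Noise

The records above are specially constructed, so one may ask whether noise removes their long memory. Let $b_t=\bar b_t+\sigma\xi_t$, where $\bar B$ is deterministic, the $\xi_t$ are independent standard Gaussian vectors, and $0<\sigma\le1$. In this subsection and Appendix B, constants may depend on $L,D,\lambda,\mu$ and $M$. They do not depend on $\sigma$, $w$, $I$ or $\bar B$.

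**Lemma 6.** *There is $c_1>0$ such that, for every record $B$, every $X\in\mathcal S(B)$, every $t\in I$ and every $0<r\le1$,*

$$\|x_t\|\le\max\Big\{r,\ \max_{k\in I}\Big(\frac{\|b_k\|^2}{c_1r}-\frac{c_1r}{4\lambda^2}(k-t)^2\Big)\Big\}. \tag{10}$$

*Moreover, there is $\varepsilon>0$ such that $x_t\in\mathbb R\mathbf 1$ whenever $t$ is* quiet*, meaning that $\|b_k\|\le\varepsilon(1+|k-t|)$ for all $k\in I$.*

*Proof.* Let $c_1>0$ be the minimum of $\frac12\|Lx\|^2+\mu R(x)$ on the unit sphere. This function is at least $c_1r\|x\|$ when $\|x\|\ge r$.

Choose $k$ maximizing $\|x_k\|-c_1r(k-t)^2/(4\lambda^2)$. Since $\Delta(k-t)^2\le2$, also at the endpoints of $I$, we have $\lambda^2\Delta\|x_k\|\le c_1r/2$. If $\|x_k\|\ge r$, pairing (2) with $x_k/\|x_k\|$ and using Young's inequality gives

$$\lambda^2\Delta\|x_k\|\ge c_1r-\|b_k\|^2/(2\|x_k\|).$$

So $\|x_k\|\le\max\{r,\|b_k\|^2/(c_1r)\}$, and (10) follows from the choice of $k$.

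Now fix $r$ with $(4\lambda^2+\|L\|^2)r<\mu r_0/2$. If $t$ is quiet and $|t'-t|\le1$, then $\|b_k\|^2\le8\varepsilon^2+2\varepsilon^2(k-t')^2$. For small $\varepsilon$, (10) gives $\|x_{t'}\|\le r$, and then (2) gives $\|\zeta_t\|<r_0$. Apply Lemma 1. $\square$

**Theorem 6.** *Fix $M$.*

- (a) *There is $C$ such that, whenever $\|\bar B\|_\infty\le M$,*

$$\mathbb E\,\max_{X,\hat X}\|\delta_0\|\le C\exp\big(-w\,e^{-C/\sigma^2}\big).$$

- (b) *Suppose the hypotheses of Theorem 5 hold. There is $c>0$ such that, for all small $\sigma$ and all $w\le e^{c/\sigma^2}$, every method with look-ahead $w$ has expected source error at least $c$ for some $\bar B$ with $\|\bar B\|_\infty\le M$. The error is measured to the nearest point of $\{x_0:X\in\mathcal S(B)\}$.*

*Proof.* (a) A quiet time in $W$ is also quiet for $B|_W$, so $\delta_t\in\mathbb R\mathbf 1$ there. By (6), $\Delta\|\delta_t\|\ge\beta_1\|\delta_t\|$ at quiet times with $|t|<w$, where $\beta_1=\|L\mathbf 1\|^2/(n\lambda^2)$.

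By convexity, $\|\delta_t\|$ is nondecreasing away from $0$ on at least one side. On that side, it grows by a factor of at least $1+\beta_1$ after each quiet time. Let $K_\pm$ count the quiet times in $\pm[1,w-1]$. Using (10) with $r=1$ at $t=\pm w$, we obtain

$$\|\delta_0\|\le2\sum_\pm Z_\pm(1+\beta_1)^{-K_\pm},\qquad Z_\pm=1+\sum_{k\in I}\Big(\frac{\|b_k\|^2}{c_1}-\frac{c_1(k\mp w)^2}{4\lambda^2}\Big)_+.$$

Since $\|b_k\|\le M+\|\xi_k\|$, Gaussian tails and Minkowski's inequality give $\mathbb EZ_\pm^2\le C$. Appendix B shows that

$$\mathbb E(1+\beta_1)^{-2K_\pm}\le C\exp\big(-w\,e^{-C/\sigma^2}\big). \tag{11}$$

The Cauchy–Schwarz inequality gives the claim, after enlarging $C$.

(b) Add the same noise to the two records from the proof of Theorem 5(a). They have $O(w)$ samples. Their unique noiseless minimizers are at distance $d=\gamma h\|v\|$ at time $0$, and $d$ does not depend on $w$.

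If $w\le e^{c/\sigma^2}$ with $c$ and $\sigma$ small, a union bound shows that $\Lambda\sigma\max_t\|\xi_t\|\le d/4$ with probability at least $1/2$. On this event, Theorem 1 places every noisy minimizer within $d/4$ of the corresponding noiseless one. The method gives the same output for both records, so its two errors sum to at least $d/2$. One of the two expected errors is therefore at least $d/8$. $\square$

## 4 Examples

### 4.1 Two Sources and One Electrode

Take $L=(1,0)$, $D=(1,-1)$ and $\lambda=\mu=1$. The static problem has the unique solution $(b,b)$ for every $b$. With $a=(2,0)$, $h=1$ and $j=2$, the words (9) give the following records and unique minimizers. Each column can be checked directly in (2).

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| record $B$ | 7 | −7 | −7 | 7 | 7 | −7 | −7 | 9 | −2 | 0 | 0 |
| first source | 2 | −2 | −2 | 2 | 2 | −2 | −2 | 2 | 0 | 0 | 0 |
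| second source | 0 | −1 | −1 | 0 | 0 | −1 | −1 | 0 | 0 | 0 | 0 |
| record $B'$ | 7 | −7 | −7 | 7 | 7 | −7 | −7 | 7 | 7 | −9 | 2 |
| first source | 2 | −2 | −2 | 2 | 2 | −2 | −2 | 2 | 2 | −2 | 0 |
| second source | 1 | 0 | 0 | 1 | 1 | 0 | 0 | 1 | 1 | 0 | 0 |

The first four columns may be repeated any number of times. On the common part of the records, the second source is active in one reconstruction exactly when it is inactive in the other.

### 4.2 Slow Sinusoidal Rhythms

Infinite memory does not require rapid oscillation. Suppose Assumption 2 holds, take $a,\zeta,v$ from the proof of Theorem 5, and fix an integer $q\ge1$. Let the block $\downarrow$ have $2q$ samples, with

$$\alpha_i=\frac{\cos(\pi(2i-1)/(4q))}{\sin(\pi/(4q))},\qquad s_i=\operatorname{sign}\alpha_i,\qquad 1\le i\le2q.$$

Use $-\alpha$ for $\uparrow$ and $\alpha=0$ for $\circ$. Solving $\Delta\theta=-s$ with no change across junctions lowers the level monotonically by $q^2$ over a block $\downarrow$.

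In (8), replace $hs_t$ by $h\alpha_t$ and $h\Delta s_t$ by $h\Delta\alpha_t$. Since $|\alpha_i|\ge1$, the proof of Lemma 5 applies whenever $|\theta_t|\le h$. Take $h$ to be a multiple of $q^2$. In (9), use $h/q^2$ final blocks $\downarrow$, and pad the first word to the same length. On their common part, the two records equal

$$h\alpha_t\Big(\gamma La+4\mu\sin^2\!\frac{\pi}{4q}\,(L^\top)^\dagger a\Big)+\mu s_t(L^\top)^\dagger\zeta .$$

The first term is a sinusoid of period $4q$. By Theorem 1, deleting the second term moves the minimizers by an amount bounded independently of $h$ and $j$. So a pure sinusoid of large amplitude and any duration has two endings for which the reconstructions differ throughout the sinusoid by $\gamma hv+O(1)$. For fixed $q$, this difference is proportional to the amplitude.

## 5 Discussion

The table summarizes the worst-case errors for a generic lead field and fixed $\lambda,\mu$, as $w\to\infty$. Centered windows attain the upper bounds. The lower bounds hold for all methods with look-ahead $w$.

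| Amplitude | Sources | Voltages and increments |
|---|---|---|
| $M\le c\,\mu(1+\lambda^{-2})$ | exponentially small | exponentially small |
| $M\ge C\mu(1+\lambda^{-2})$ | $\Theta(M)$ | $\Theta(M/w)$ |

The obstruction belongs to the objective (1), so a better solver cannot remove it. It also cannot be detected from the data fit: the two reconstructions in Theorem 4(b) have identical voltages wherever their records have not yet diverged. Noise does restore convergence. By Theorem 6, however, a fixed small tolerance then requires a worst-case look-ahead of $\exp(\Theta(\sigma^{-2}))$.

A ridge term $\frac{\beta^2}{2}\sum_t\|x_t\|^2$ gives exponential convergence at every amplitude, as the strongly convex theory predicts. This amounts to stacking $L$ on $\beta I$ in (6), and it changes the estimator.

## 6 Conclusions & Outlook

For the generalized elastic net, windows recover the fitted voltages and the changes in source activity at the optimal rate $1/w$. For generic lead fields, they recover the sources themselves uniformly over the data only when the amplitude is at most of order $\mu(1+\lambda^{-2})$.

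The results have three limitations. The lower bounds are worst-case statements and have not been tested on measured EEG. The transition is located only up to constants depending on $L$ and $D$. Finally, the constant $\Lambda$ from Lemma 2 grows at least exponentially with $n$, so the bounds give rates rather than usable window sizes for a fine mesh.

Two questions remain open. One is whether $\Lambda$ can be replaced by a moderate constant for realistic head models. The other is how the required window length scales with $\lambda$ and $\mu$ for broadband random signals.

## Appendix A. Almost Every Lead Field Is in General Position

The conditions $\operatorname{rank}L=p$, $L\mathbf 1\ne0$ and $Ld_e\ne0$ each exclude a null set.

For Assumption 2(ii), fix one of the finitely many vectors $\zeta$, and note that $\zeta\perp\mathbf 1$. On matrices of rank $p$, the quantity $\langle\mathbf 1,Q\zeta\rangle$ is a rational function of $L$. It is nonzero when $\ker L$ is spanned by $\mathbf 1+\zeta$ and $n-p-1$ vectors orthogonal to both $\mathbf 1$ and $\zeta$. It is therefore nonzero almost everywhere.

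Assumption 2(iii) is a form of generic uniqueness for the static problem [8, 9]. We give a direct argument. Minimizers exist because $R$ is a norm on $\ker L$. Suppose there are two, with midpoint $x$ and difference $v\ne0$. Put

$$U=\{u:\langle d_e,u\rangle=0\text{ whenever }\langle d_e,x\rangle=0\},\qquad\zeta=D^\top\operatorname{sign}(Dx).$$

Since $R$ is constant on the segment between the minimizers, each $|\langle d_e,\cdot\rangle|$ is affine on it. So $v\in U\cap\ker L$. In particular $U\ne\mathbb R\mathbf 1$, so $\langle\zeta,x\rangle=R(x)>0$ and $\zeta$ does not vanish on $U$. Near $x$ in $U$ we have $R=\langle\zeta,\cdot\rangle$. By minimality, $\zeta$ vanishes on $U\cap\ker L$.

There are finitely many pairs $(U,\zeta)$ with $\zeta|_U\ne0$, and each is excluded for almost every $L$. If $\dim U\le p$, almost every $L$ is injective on $U$. If $\dim U>p$, the functionals $\zeta,l_1,\dots,l_p$ are independent on $U$ for almost every $L$, so $\zeta$ does not vanish on $U\cap\ker L$. $\square$

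## Appendix B. Counting Quiet Times

We prove (11) for $K_+$; the proof for $K_-$ is the same. Let $e^\vartheta=(1+\beta_1)^4$, and let $\ell\ge2M/\varepsilon$ be a positive integer to be fixed below. The constants $C_2$ and $C_3$ do not depend on $\ell$.

Place $J=\lfloor(w-1)/(2\ell+1)\rfloor$ disjoint intervals of $2\ell+1$ samples in $[1,w-1]$. Let $A$ count those on which $\|b_k\|\le\varepsilon$ throughout. These events are independent. Bounding the Gaussian density from below on the ball of radius $\varepsilon$ shows that each has probability at least $\pi_0=e^{-C_2\ell/\sigma^2}$. Hence

$$\mathbb Ee^{-\vartheta A}\le\exp\big(-(1-e^{-\vartheta})\pi_0J\big).$$

If the center $t$ of a counted interval is not quiet, then some $k$ with $|k-t|>\ell$ has $\|b_k\|>\varepsilon|k-t|$. Since $\varepsilon\ell\ge2M$, this implies

$$\ell<|k-t|<2\sigma\|\xi_k\|/\varepsilon .$$

Let $n_k$ be the number of the $J$ centers $t$ that satisfy this condition. Then $K_+\ge A-\sum_kn_k$. The $n_k$ are independent, and $n_k\le4\|\xi_k\|/\varepsilon$. Summing over centers and using Gaussian tails, with $\xi$ a standard Gaussian vector,

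$$\sum_k\big(\mathbb Ee^{\vartheta n_k}-1\big)\le J\sum_{|i|>\ell}\mathbb E\Big[e^{4\vartheta\|\xi\|/\varepsilon};\ \|\xi\|>\frac{\varepsilon|i|}{2\sigma}\Big]\le C_3J\,e^{-\varepsilon^2\ell^2/(16\sigma^2)}.$$

Fix $\ell$ so large that the right side is at most $\frac12(1-e^{-\vartheta})\pi_0J$ for all $\sigma\le1$. By independence, the same quantity bounds $\log\mathbb Ee^{\vartheta\sum_kn_k}$. The Cauchy–Schwarz inequality now gives

$$\mathbb E(1+\beta_1)^{-2K_+}\le\Big(\mathbb Ee^{-\vartheta A}\;\mathbb Ee^{\vartheta\sum_kn_k}\Big)^{1/2}\le\exp\big(-\tfrac14(1-e^{-\vartheta})\pi_0J\big).$$

Since $J\ge w/(2\ell+1)-1$, this proves (11). $\square$
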